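# On Optimal Architectures for Random Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the choice of architecture can reduce the fluctuations of the Neural Tangent Kernel (NTK) at initialization. We consider ReLU networks on arbitrary acyclic graphs, with arbitrary initialization scales and skip connections, and compare them at equal effective depth $D$. Every such network with $N$ neurons has normalized NTK variance at least $3D^2/N$, and the constant $3$ is optimal. At large depth and at any level of variance, a vanilla network needs at most $11/9$ times as many neurons as the best architecture. This factor is also optimal. When weights are counted instead, vanilla networks are far from the best. If all hidden units are ReLUs, a small variance $\varepsilon$ costs between $69.64\,D^2/\varepsilon$ and $69.67\,D^2/\varepsilon$ weights. The upper value is achieved by a sparse network of fan-in twelve.

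## 1 Introduction

A sufficiently wide network trained by gradient descent behaves like a kernel method [1]. For a network $f(x;w)$ with Gaussian weights, the relevant kernel is $\mathcal G(x,x';w)=\langle\nabla_wf(x;w),\nabla_wf(x';w)\rangle$. It tends to a deterministic limit $\mathcal K$ as the width grows. A finite network is close to this limit in mean square only if the ratio

$$\eta:=\frac{\mathbb E[\mathcal G(x,x;w)^2]}{\mathbb E[\mathcal G(x,x;w)]^2}$$

is close to one.

For vanilla networks of depth $L$ and width $n$, Hanin and Nica [2] showed that $\eta$ is of order $e^{5L/n}$. Littwin, Galanti and Wolf [3] showed that suitably scaled ResNets and DenseNets keep $\eta$ bounded at constant width. They concluded that bounded variance costs $O(L)$ parameters for ResNets and $O(L^2)$ for DenseNets, against $\Omega(L^3)$ for vanilla networks. They also observed that their tools apply to other topologies. This raises the question of what the best topology can achieve.

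Nominal depth is not a suitable basis for the comparison, since layers can be added with negligible scales. We use the *effective depth* $D$, the mean number of ReLUs on the paths that make up the NTK. For vanilla networks, $D=L$. For the three architectures above, $D$ can be read off the slope of $\mathcal K$ at the diagonal, up to an additive error of one. We then minimize the size of the network over all graphs and all scales, subject to $\eta\le1+\varepsilon$.

The paper makes three contributions.

1. Thm. 1 expresses $\eta$ through the overlap of two independent random paths. It is an identity when all hidden units are ReLUs, and a lower bound in general.
2. Thms. 2 and 3 show that the optimal number of neurons is asymptotically $3D^2/\varepsilon$, and that no architecture saves more than $2/11$ of the neurons of a deep vanilla network. Thm. 5 shows that the barrier at path length $\sqrt N$ also holds in probability.
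3. Thm. 4 determines the optimal number of weights to within $0.04\%$, for networks whose hidden units are all ReLUs.

## 2 Preliminaries And Notations

We fix the input dimension $n_0$ and a unit vector $x\in\mathbb R^{n_0}$. We write $\mathcal G=\mathcal G(x,x;w)$ and $\phi(t)=\max(0,t)$.

**Architectures.** An architecture is a finite directed acyclic graph with one source, the input, and one sink, the output. Every other vertex is either a *neuron* or a *linear unit*. Each edge $e$ has a scale $\sigma_e>0$ and is either *trainable* or *fixed*. Edges that touch the input, the output or a neuron must be trainable. The network computes

$$y_v=\sum_{e=(u,v)}\sigma_ew_eq_u,\qquad q_v=\begin{cases}x& v\text{ is the input}\\ \sqrt2\,\phi(y_v)& v\text{ is a neuron}\\ y_v& v\text{ is a linear unit,}\end{cases}\qquad f=y_{\rm out}.$$

On fixed edges, $w_e=1$. On trainable edges the $w_e$ are independent standard Gaussians, which are row vectors of length $n_0$ for edges leaving the input. We write $N\ge1$ for the number of neurons and $P$ for the number of trainable scalars. Linear units are not counted in $N$.

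An architecture is *pure* if it has no linear units. Pure architectures allow any sparsity pattern and any skip connections of concatenation type. The ResNets and DenseNets of [3] are architectures in the general sense; the residual stream consists of linear units joined by fixed edges. A *vanilla* network has $L$ fully connected layers of $n$ neurons, with one scale per weight matrix.

**Paths.** A *path* $\gamma$ is the sequence of trainable edges on a directed route from input to output. Its coefficient $c_\gamma>0$ is the sum of $\prod_e\sigma_e$ over all routes with that sequence. A path determines the neurons it visits, and $|\gamma|$ denotes their number. The coefficient factorizes when a path is cut at a neuron.

**Definition 1 (Effective depth).** A *marked path* is a pair $(\gamma,e)$ with $e\in\gamma$. We set

$$Z=\sum_{(\gamma,e)}c_\gamma^2,\qquad \mu(\gamma,e)=c_\gamma^2/Z,\qquad D=\mathbb E_\mu|\gamma|.$$

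Thm. 1 will show that $\mathbb E\mathcal G=Z$. Thus $\mu(\gamma,e)$ is the share of the mean kernel obtained by differentiating $\gamma$ in $w_e$.

**The limit kernel.** To widen an architecture by a factor $n$, replace each hidden vertex by $n$ copies. Replace each fixed edge by the identity matching and each trainable edge by a complete bipartite graph. Divide the scales of trainable edges by $\sqrt n$, except for those leaving the input. For two unit inputs at angle $\theta$, let $\mathcal K(\theta)$ be the limit of the NTK as $n\to\infty$. For the models of [3], this is the usual infinite width kernel.

**Proposition 1.** *Let $\kappa\le D$ be the $\mu$-expected number of neurons after the mark. As $\theta\downarrow0$,*

$$\mathcal K(\theta)/\mathcal K(0)=1-\kappa\theta/\pi+O(\theta^2).$$

*For pure architectures and the ResNets of [3], $D=2\kappa$. For the DenseNets of [3], $2\kappa\le D\le2\kappa+1$.*

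A kernel with a sharp peak therefore requires a large effective depth. In particular, a pure architecture or ResNet with the limit kernel of the depth-$L$ vanilla network has $D=L$.

## 3 Path Overlaps and Optimal Architectures

Draw two independent marked paths from $\mu$, and let $X$ be the number of neurons they share. A shared neuron is *mixed* if it precedes the mark on one path and follows the mark on the other. Define

$$Q=\begin{cases}6^X&\text{if no shared neuron is mixed}\\ 6^X/3&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Every architecture satisfies $\mathbb E\mathcal G=Z$ and $\eta\ge\mathbb EQ$. Every pure architecture satisfies $\eta=\mathbb EQ$.*

An architecture of small variance must therefore keep two independent paths apart. The number of neurons limits how well it can do so.

**Theorem 2.** *Every architecture satisfies*

$$\eta\ \ge\ 1+\frac{3D^2}{N}+\sum_{j=2}^{\lfloor D\rfloor}\frac{5^j+2^{j+1}}3\binom{\lfloor D\rfloor}{j}^2\Big/\binom Nj .$$

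*In particular, along any sequence with $D\to\infty$ and $D^2/N\to\lambda<\infty$,*

$$\liminf\eta\ \ge\ \Psi(\lambda):=\tfrac13e^{5\lambda}+\tfrac23e^{2\lambda}.$$

Let $N^*(D,\varepsilon)$ be the least number of neurons in an architecture with effective depth at least $D$ and $\eta\le1+\varepsilon$. Let $N^{\rm van}(D,\varepsilon)$ be the same minimum over vanilla networks. Thm. 2 gives $N^*\ge3D^2/\varepsilon$ for all $D$ and $\varepsilon$.

**Theorem 3.** *We have*

$$\lim_{\varepsilon\to0}\limsup_{D\to\infty}\frac{\varepsilon N^*}{D^2}=3,\qquad\lim_{\varepsilon\to0}\lim_{D\to\infty}\frac{\varepsilon N^{\rm van}}{D^2}=\frac{11}3 .$$

*Moreover, for every $\varepsilon>0$,*

$$\limsup_{D\to\infty}\frac{N^{\rm van}(D,\varepsilon)}{N^*(D,\varepsilon)}\le\frac{11}9,$$

*and the left-hand side tends to $1$ as $\varepsilon\to\infty$.*

The two constants have a simple origin. A single shared neuron contributes $1$ to $Q-1$ if it is mixed, and $5$ otherwise. In a deep vanilla network, a third of the shared neurons are mixed. In the optimal network, half are. We achieve this with a long stack of layers that receives the input, and feeds the output, at many depths. A typical neuron is then equally likely to be early or late on a path.

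We next count weights. Since $P\ge N$, every architecture needs at least $3D^2/\varepsilon$ of them, whereas a vanilla network uses order $D^3/\varepsilon^2$ for small $\varepsilon$. Let $P^*(D,\varepsilon)$ be the least number of weights in a pure architecture with effective depth at least $D$ and $\eta\le1+\varepsilon$.

**Theorem 4.** *For every $\varepsilon>0$,*

$$\liminf_{D\to\infty}\frac{\varepsilon P^*}{D^2}\ge35+20\sqrt3=69.641\ldots$$

*Conversely,*

$$\limsup_{\varepsilon\to0}\limsup_{D\to\infty}\frac{\varepsilon P^*}{D^2}\le\frac{209}3=69.666\ldots$$

Both bounds come from the function

$$g(k)=3k+17+\frac{100}{k-6},\qquad k>6,\tag{1}$$

which is the cost of using fan-in $k$. A large fan-in spends many weights on each neuron. With a small fan-in, two paths that have met tend to stay together, and each further shared neuron multiplies $Q$ by six. The lower bound is the minimum of $g$, and it holds for all degree sequences and scales. The upper bound is $g(12)$.

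A large variance could in principle be caused by rare initializations. The last result rules this out when most paths are much longer than $\sqrt N$.

**Theorem 5.** *For every architecture and every $d>0$,*

$$\mathbb E\min\{\mathcal G/\mathbb E\mathcal G,\,1\}\le\mu(|\gamma|<d)+2e^{-d^2/(8N)}.$$

*Hence, if $|\gamma|/\sqrt N\to\infty$ in $\mu$-probability, then $\mathcal G/\mathbb E\mathcal G\to0$ in probability.*

## 4 Examples

**Small networks.** For one hidden layer of width $n$, Thm. 1 gives $\eta=1+3/n$, so Thm. 2 holds with equality. For a chain of two neurons it gives $\eta=\frac13\cdot36+\frac23\cdot12=20$. The latter can be checked directly from $\mathcal G=4z_1z_2(w_0^2w_1^2+w_0^2w_2^2+w_1^2w_2^2)$, with independent fair bits $z_1,z_2$ (Lem. 1).

**ResNets and DenseNets.** Consider the ResNet of [3] with two-layer branches and coefficients $\alpha_l$. Under the weights $c_\gamma^2$, a path uses branch $l$ independently with probability $\alpha_l/(1+\alpha_l)$. In their DenseNet with coefficient $\alpha$, it visits layer $l\in\{0,\dots,L-1\}$ independently with probability $\alpha/(l+\alpha)$.

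Let $s$ be the sum of these probabilities. Marking reweights the path by a multiple of $|\gamma|+1$ in the first case and by $|\gamma|+2$ in the second. The variance of $|\gamma|$ before reweighting is at most $s$, so $s\le D\le s+1$.

The ResNet with $O(L)$ parameters in [3, Remark 1] has $\alpha_l=1/L$, and so $D\le2$. A DenseNet with fixed $\alpha$ has $D\sim\alpha\log L$. Both obtain their small parameter counts at an effective depth far below $L$.

For a DenseNet with $\alpha=L$, we have $D\ge L/2$ and $N=nL$. Thm. 2 then gives $\eta-1\ge3\alpha/(4n)$. The constants in [3, Thm. 4] must therefore depend on $\alpha$, contrary to the scale independence asserted there.

**Fan-in.** The networks of Lem. 3 have the following asymptotic costs, in units of $D^2/\varepsilon$.

| Fan-in $k$ | 7 | 10 | 11 | 12 | 13 | 16 | 64 |
|---|---|---|---|---|---|---|---|
| Neurons, $g(k)/k$ | 19.71 | 7.20 | 6.36 | 5.81 | 5.41 | 4.69 | 3.29 |
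| Weights, $g(k)$ | 138 | 72 | 70 | **69.67** | 70.29 | 75 | 210.72 |

## 5 Related Work

The closest works are [2] and [3]. Hanin and Nica [2] expand the second moment of the vanilla NTK over quadruples of paths, and evaluate it up to universal constants. Littwin, Galanti and Wolf [3] extend path expansions to residual models and determine per-layer fourth moments up to a factor of three. Thm. 1 refines these expansions, and Lem. 1 adapts the sign symmetry argument of [4].

Seleznova and Kutyniok [5] give moment formulas for vanilla networks. For two weight layers at distance $\Delta$, their formula contains the factor $(1+1/n)^\Delta$, up to small corrections. Lem. 2 has $\frac13(1+5/n)^\Delta+\frac23(1-1/n)^\Delta$ in its place. These agree to first order, so the vanilla constant $11/3$ is implicit in their work. They differ at higher order, where ours is consistent with the two-sided bound of [2].

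Earlier work optimizes fluctuations within restricted families. Hanin [6] observed that equal widths minimize $\sum_l1/n_l$ among vanilla networks of given depth and size. Golubeva, Neyshabur and Gur-Ari [7] trade width against sparsity at a fixed parameter count, with a kernel calculation for one hidden layer. We know of no earlier sharp bound over all graphs and scales.

The view of a ResNet as an ensemble of short paths is due to Veit, Wilber and Belongie [8]. Chen et al. [9] use path lengths to compare general graphs at infinite width. Our entropy argument follows the idea behind the Moore bound for irregular graphs [10], and our construction uses generalized de Bruijn graphs [11]. Two-path overlaps and changes of measure like the one in Thm. 5 are standard for directed polymers; see [12].

## 6 Conclusions

At equal effective depth, skip connections save at most two neurons in eleven. Sparsity saves much more, reducing the number of weights from order $D^3$ to the optimal order $D^2$.

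Our lower bounds obstruct concentration of the whole kernel, since they obstruct it on the diagonal. The matching constructions control only the diagonal, as do the theorems of [3], and they match the effective depth rather than the entire limit kernel. The model excludes biases, shared weights, normalization layers, and ReLUs attached directly to fixed edges. We do not know whether $209/3$ is the exact constant in Thm. 4.

# Appendix

## A Useful Lemmas

Lem. 1 is used to prove Thm. 1. Lems. 2 and 3 apply Thm. 1 to particular networks.

For $z\in\{0,1\}^N$, let $f^z$ be the network in which neuron $v$ outputs $\sqrt2z_vy_v$. Denote its pre-activations by $y_v^z$ and its diagonal NTK by $\mathcal G^z$.

**Lemma 1.** *If $z$ is uniform and independent of $w$, then $\mathcal G^z$ has the same law as $\mathcal G$.*

*Proof.* Each $y^z_v$ is a polynomial in $w$ that depends only on the bits of earlier neurons. Put

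$$\chi_z(w)=\prod_{v\text{ neuron}}\frac{1+(2z_v-1)\operatorname{sgn}y^z_v(w)}2,\qquad\operatorname{sgn}0=0.$$

Summing out the bits in reverse topological order gives $\sum_z\chi_z(w)=1$.

For almost every $w$, each of the finitely many polynomials $y_v^z$ is either identically zero or nonzero at $w$. Fix such a $w$, and a pattern $z$ with $\chi_z(w)>0$. Then $\phi(y^z_v)=z_vy^z_v$ in a neighborhood of $w$, for every neuron $v$. By induction along the graph, $f=f^z$ in that neighborhood. Hence, for every bounded measurable $h$,

$$\mathbb Eh(\mathcal G)=\sum_z\mathbb E[h(\mathcal G^z)\chi_z].$$

Choose signs $s_v$ on the neurons, set $s_v=1$ elsewhere, and multiply each $w_{(u,v)}$ by $s_us_v$. This leaves fixed edges unchanged and preserves the law of $w$. It multiplies $y_v^z$ by $s_v$, and it preserves $f^z$ and $\mathcal G^z$. Averaging over the signs replaces $\chi_z$ by $2^{-N}$. ∎

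**Lemma 2.** *A vanilla network has $D=L$ and $D^2/N=L/n$. If $L\to\infty$ and $L/n\to\lambda<\infty$, then*

$$\eta\to\Phi(\lambda):=\tfrac13e^{5\lambda}+\tfrac23\mathbb Ee^{(5-6U)\lambda},$$

*where $U$ is the distance between two independent uniform points of $[0,1]$. On $[0,\infty)$, the function $\Phi$ is strictly increasing, $\Phi'(0)=11/3$, and $\Phi(9\lambda/11)\le\Psi(\lambda)$.*

*Proof.* Two paths meet in each layer independently with probability $1/n$. Their marks are independent and uniform over the $L+1$ weight layers. If the marks are $\Delta$ layers apart, Thm. 1 gives

$$\eta=\tfrac13(1+5/n)^L+\tfrac23\,\mathbb E\big[(1+5/n)^{L-\Delta}(1-1/n)^\Delta\big].$$

Since $\Delta/L$ converges in law to $U$, the limit follows.

Put $Y=5-6U\in[-1,5]$, so that $\mathbb EY=3$ and $\mathbb EY^2=11$. We compare Taylor coefficients:

$$3\Phi^{(j)}(0)=5^j+2\mathbb EY^j>0,\qquad3\Psi^{(j)}(0)=5^j+2^{j+1}.$$

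For $j=1$ these are $11$ and $9$. For $j\ge2$ the first is at most $47\cdot5^{j-2}$. After multiplication by $(9/11)^j$, this is less than $33$ for $j=2$, less than $141$ for $j=3$, and less than $5^j$ for $j\ge4$. So $\Phi(9\lambda/11)\le\Psi(\lambda)$ coefficient by coefficient. ∎

**Lemma 3.** *Fix an integer $k\ge7$ and $\tau>0$. For every sufficiently small $\varepsilon$, and then all sufficiently large $D_0$, there is a pure architecture with $D\ge D_0$, $\eta\le1+\varepsilon$, and*

$$N\le(1+\tau)^3\,\frac{g(k)}k\,\frac{D_0^2}\varepsilon,\qquad P\le(1+\tau)kN.$$

*Proof.* **The network.** Take $L=mT$ layers, grouped into $T$ consecutive blocks of $m$ layers. Each layer has $M\ge k$ neurons, indexed by $\mathbb Z_M$. Fix $\rho\in(0,1)$ and add the following edges.

- Join neuron $i$ to the neurons $ki+b$, $0\le b<k$, of the next layer. Use $\sigma^2=1/k$ inside a block and $\sigma^2=\rho/k$ between blocks.
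- Join the input to the first layer of every block, with $\sigma^2=1$.
- Join the last layer of every block to the output, with $\sigma^2=1/M$.

Every neuron after the first layer has exactly $k$ predecessors in the previous layer. We have $N=ML$ and $P\le N(k+(n_0+1)/m)$.

A path traverses an interval of blocks. The paths traversing a given interval of $j$ blocks have $\sum c_\gamma^2=\rho^{j-1}$, and each has $jm+1$ edges. Therefore

$$Z=\sum_{j=1}^T(T-j+1)\rho^{j-1}(jm+1),\qquad D=\frac1Z\sum_{j=1}^T(T-j+1)\rho^{j-1}jm(jm+1).\tag{2}$$

Thus $D$ does not depend on $M$, we have $D\ge m$, and $D/m$ converges as $m\to\infty$.

**Use of the layers.** Let $F_l$ and $B_l$ be the probabilities that the path visits layer $l$ before and after its mark, respectively. Summing over the numbers of traversed blocks on the two sides of the block containing $l$ gives

$$F_l,B_l\le\frac1Z\sum_{i,i'\ge0}\rho^{i+i'}(i+1)m=\frac m{Z(1-\rho)^3}.$$

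Together with Eq. 2, this yields

$$F_l,B_l\le\frac{\omega D}{2L},\qquad\omega:=\frac{2T}{(1-\rho)^3\sum_{j=1}^T(T-j+1)j^2\rho^{j-1}}.\tag{3}$$

As $T\to\infty$, $\omega\to2/(1+\rho)$. We fix $\rho$ and $T$ so that $\omega^2\le1+\tau$.

**Meetings.** Put $\delta=L/M$, assumed small in terms of $k$. Condition on the intervals and mark positions of two independent paths. Their common layers split into a set $J_{\rm mix}$, where a shared neuron would be mixed, and the remaining set $J_{\rm same}$. Let $X_{\rm mix}$ and $X_{\rm same}$ count the meetings in these sets.

Each path starts at a uniform neuron and uses independent uniform digits $b$. Its position in every layer is uniform, so the paths meet in a given common layer with probability $1/M$.

Given the past up to a meeting, let $u_d$ be the probability of a meeting $d$ layers later, if both paths extend that far. This is the probability that two independent uniform integers in $[0,k^d)$ agree modulo $M$. It does not depend on the past, and

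$$u_1=1/k,\qquad k^{-d}\le u_d\le k^{-d}+1/M,\qquad R:=\sum_{d=1}^Lu_d\le\frac1{k-1}+\delta.$$

For a set $A$ of common layers, let $X_A$ count the meetings in $A$. Then

$$\mathbb E6^{X_A}-1=\sum_{\emptyset\ne S\subseteq A}5^{|S|}\Pr(\text{meet in every layer of }S)\le\frac{|A|}M\cdot\frac5{1-5R}\le\frac{|A|}M\big(\beta+O_k(\delta)\big),$$

where $\beta=5(k-1)/(k-6)$.

After a meeting, the probability of any further meeting is at most

$$u_1+\sum_{d=2}^L\big(u_d-u_{d-1}/k\big)\le1/k+\delta.$$

Summing the probabilities that the last meeting occurs in each layer of $J_{\rm mix}$, we obtain

$$\Pr(X_{\rm mix}\ge1)\ge\frac{|J_{\rm mix}|}M\,(1-1/k-\delta).$$

By its definition, $Q\le\frac136^X+\frac23\big(6^{X_{\rm same}}-\mathbf 1[X_{\rm mix}\ge1]\big)$. The conditional expectation of $Q-1$ is therefore at most

$$\frac{|J_{\rm same}|}M\big(\beta+O_k(\delta)\big)+\frac{|J_{\rm mix}|}M\big(\beta'+O_k(\delta)\big),\qquad\beta':=\frac\beta3-\frac{2(k-1)}{3k}>0.$$

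**Conclusion.** We have $\mathbb E|J_{\rm same}|=\sum_l(F_l^2+B_l^2)$ and $\mathbb E|J_{\rm mix}|=2\sum_lF_lB_l$. By Eq. 3, each is at most $\omega^2D^2/(2L)$. Also,

$$\frac{\beta+\beta'}2=\frac{(k-1)(3k+2)}{k(k-6)}=\frac{g(k)}k.$$

Thm. 1 now gives

$$\eta-1\le(1+\tau)\Big(\frac{g(k)}k+O_k(\delta)\Big)\frac{D^2}N.$$

Take the least $m$ for which $D\ge D_0$, so that $D/D_0\to1$ as $D_0\to\infty$. Take $M=\lceil(1+\tau)^2g(k)D^2/(k\varepsilon L)\rceil$. Then $\delta=L^2/N\le T^2D^2/N\le T^2\varepsilon$, so $\eta-1\le\varepsilon$ for small $\varepsilon$. Since $m,M\to\infty$ with $D_0$, the bounds on $N$ and $P$ follow. ∎

## B Proofs of the Main Results

### Proof of Theorem 1

By Lem. 1 we may use independent uniform bits $z_v$. An input edge enters $f$ only through the standard Gaussian $w_ex$. Since $\|x\|=1$, we may treat this scalar as its weight. Put $\zeta_\gamma=\prod_{v\in\gamma}\sqrt2z_v$, the product being over neurons, and $w_A=\prod_{e\in A}w_e$. Then

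$$\mathcal G=\sum_e\Big(\sum_{\gamma\ni e}c_\gamma\zeta_\gamma w_{\gamma\setminus e}\Big)^2.$$

Distinct square-free monomials in $w$ are orthonormal, so

$$\mathbb E[\mathcal G\mid z]=\sum_{(\gamma,e)}c_\gamma^2\zeta_\gamma^2.\tag{4}$$

Since $\mathbb E\zeta_\gamma^2=1$, we get $\mathbb E\mathcal G=Z$.

**Diagrams.** A *diagram* consists of two edges $e,e'$, paths $\gamma_1,\gamma_2\ni e$ and $\gamma_3,\gamma_4\ni e'$, and, at every edge, a pairing of the indices of the paths that use it. We require that $1$ is paired with $2$ at $e$, and $3$ with $4$ at $e'$.

By Wick's formula, the number of such pairings for given edges and paths is

$$\mathbb E\big[w_{\gamma_1\setminus e}\,w_{\gamma_2\setminus e}\,w_{\gamma_3\setminus e'}\,w_{\gamma_4\setminus e'}\big].$$

Hence $\mathbb E\mathcal G^2$ is the sum over all diagrams of the positive weights $\prod_ic_{\gamma_i}\cdot\mathbb E\prod_i\zeta_{\gamma_i}$.

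**The lower bound.** Take marked paths $(\gamma,e)$ and $(\gamma',e')$. By acyclicity, their $X$ shared neurons occur in the same order on both. Cut both paths at these neurons into segments numbered $0,\dots,X$. An edge common to both paths has the same segment number on each.

Call a word $a\in\{2,3,4\}^{\{0,\dots,X\}}$ *admissible* if $a_i=2$ whenever segment $i$ of $\gamma$ contains $e$ or segment $i$ of $\gamma'$ contains $e'$. Such a word defines a diagram. In segment $i$, paths $1$ and $a_i$ follow $\gamma$ and are paired, and the other two follow $\gamma'$ and are paired.

The weight of this diagram is $c_\gamma^2c_{\gamma'}^22^X$, because the coefficients factorize at neurons and $\mathbb E(\sqrt2z_v)^4=2$. There are $3^X$ admissible words if the two marks have the same segment number, and $3^{X-1}$ otherwise. The first case occurs exactly when no shared neuron is mixed. The total weight of these diagrams is therefore $c_\gamma^2c_{\gamma'}^2Q$.

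No diagram is produced twice. Indeed, $\gamma=\gamma_1$, and the edge multiplicities then determine $\gamma'$. Every segment contains a trainable edge, and $a_i$ is the partner of $1$ on it. Summing over pairs of marked paths gives $\mathbb E\mathcal G^2\ge Z^2\,\mathbb EQ$.

**Equality for pure architectures.** Take any diagram and put $\gamma=\gamma_1$. All edge multiplicities are even, and halving them gives an integer flow of value two from input to output. Subtracting $\gamma$ leaves a nonnegative integer flow of value one. In an acyclic graph this is a path $\gamma'$.

All four paths visit each neuron shared by $\gamma$ and $\gamma'$. Any other visited neuron is visited by exactly two paths, which enter it on the same edge and leave it on the same edge. So the partner $a_i$ of $1$ is constant on segment $i$ of $\gamma$, and the other pair follows segment $i$ of $\gamma'$. The constraints at $e$ and $e'$ imply that $e\in\gamma$, that $e'\in\gamma'$, and that $a$ is admissible. Every diagram has thus been counted. ∎

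### Proof of Theorem 2

For each neuron $v$, let $I_v=\mathbf 1[v\in\gamma]$. Let $s_v=I_v$ if $v$ precedes the mark, and $s_v=-I_v$ otherwise. Primes refer to the second path. The quantity $1+2I_vI'_v+3s_vs'_v$ equals $0$ at a mixed neuron, $6$ at any other shared neuron, and $1$ elsewhere. Hence

$$Q=\frac13\prod_v(1+5I_vI_v')+\frac23\prod_v(1+2I_vI'_v+3s_vs'_v).$$

Expand both products and take expectations. The paths are independent and identically distributed, so every term is a positive multiple of a square

$$\Big(\mathbb E\prod_{v\in S}I_v\prod_{v\in S'}s_v\Big)^2 .$$

Discarding the terms with $S'\ne\emptyset$ gives

$$\eta\ge\sum_{j=0}^N\frac{5^j+2^{j+1}}3\sum_{|S|=j}\mu(S\subseteq\gamma)^2\ge\sum_{j=0}^N\frac{5^j+2^{j+1}}3\Big(\mathbb E_\mu\binom{|\gamma|}j\Big)^2\Big/\binom Nj,$$

where the second step is Cauchy–Schwarz.

The terms $j=0,1$ sum to $1+3D^2/N$. For $j\ge2$, the sequence $r\mapsto\binom rj$ is convex and nondecreasing, so $\mathbb E_\mu\binom{|\gamma|}j\ge\binom{\lfloor D\rfloor}j$. This proves the first claim.

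In the stated limit, $\binom{\lfloor D\rfloor}j^2/\binom Nj\to\lambda^j/j!$ for each $j$. Fatou's lemma gives the second claim. ∎

### Proof of Theorem 3

Thm. 2 gives $\varepsilon N^*/D^2\ge3$. Lem. 3 gives the matching upper limit, on letting $\tau\to0$ and $k\to\infty$, since $g(k)/k\to3$.

Now fix $\varepsilon$. Take any sequence of architectures with $\eta\le1+\varepsilon$ and effective depths $D'\ge D\to\infty$. By Thm. 2, the ratios $D'^2/N$ are bounded, and each limit point $\lambda$ satisfies $\Psi(\lambda)\le1+\varepsilon$. Hence

$$\liminf_{D\to\infty}N^*/D^2\ge1/\Psi^{-1}(1+\varepsilon).$$

For vanilla networks the same argument applies with $\Phi$, by Lem. 2. Conversely, for $0<\lambda<\Phi^{-1}(1+\varepsilon)$, the choice $L=\lceil D\rceil$, $n=\lceil L/\lambda\rceil$ eventually has $\eta\le1+\varepsilon$. Therefore

$$\lim_{D\to\infty}N^{\rm van}/D^2=1/\Phi^{-1}(1+\varepsilon).$$

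Since $\Phi'(0)=11/3$, this proves the second limit. It also gives

$$\limsup_{D\to\infty}\frac{N^{\rm van}}{N^*}\le\frac{\Psi^{-1}(1+\varepsilon)}{\Phi^{-1}(1+\varepsilon)}\le\frac{11}9,$$

by the inequality in Lem. 2. Both $\Phi$ and $\Psi$ lie between $e^{5\lambda}/3$ and $e^{5\lambda}$, so the middle ratio tends to $1$ as $\varepsilon\to\infty$. ∎

### Proof of Theorem 4

The upper bound is Lem. 3 with $k=12$ and $\tau\to0$. For the lower bound, it suffices to show that every sequence of pure architectures with $D\to\infty$ satisfies

$$\liminf\,(\eta-1)P/D^2\ge35+20\sqrt3.$$

**Reduction to shared subpaths.** Removing the marked edge, the input and the output splits a marked path into a first and a second *arm*, either of which may be empty. Let $\Pi_j$ be the set of directed paths with $j\ge0$ edges whose vertices are all neurons. For $\pi\in\Pi_j$, let $F_\pi$ and $B_\pi$ be the probabilities that $\pi$ lies in the first and second arm. Put

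$$p_\pi=F_\pi+B_\pi,\qquad S_j=\sum_{\pi\in\Pi_j}p_\pi^2,\qquad D_j=\sum_{\pi\in\Pi_j}p_\pi .$$

An arm with $r$ neurons contains $(r-j)_+$ members of $\Pi_j$. Hence $D-2j\le D_j\le D$.

Intersect each arm of one random marked path with each arm of an independent one. Each intersection is a disjoint union of directed paths, which we call *runs*. The runs partition the shared neurons. A run is *mixed* if it comes from a first arm and a second arm.

Give a run with $r$ neurons the value $6^r/3$ if it is mixed, and $6^r$ otherwise. Then $Q$ is at least the product of the values. All values are at least one, so

$$Q-1\ge\sum_{\rm runs}(\text{value}-1).$$

For $r\ge1$, taking second differences verifies the identities

$$6^r-1=\sum_{j\ge0}a_j(r-j)_+,\qquad6^r/3-1=\sum_{j\ge0}b_j(r-j)_+,$$

where $(a_0,b_0)=(5,1)$, $(a_1,b_1)=(25,9)$, and $a_j=3b_j=25\cdot6^{j-1}$ for $j\ge2$. Thm. 1 therefore gives

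$$\eta-1\ge\sum_{j\ge0}\sum_{\pi\in\Pi_j}\big[a_j(F_\pi^2+B_\pi^2)+2b_jF_\pi B_\pi\big].$$

The bracket equals $\frac{a_j+b_j}2p_\pi^2+\frac{a_j-b_j}2(F_\pi-B_\pi)^2$, and $a_j\ge b_j$. Hence

$$\eta-1\ge3S_0+17S_1+\frac{50}3\sum_{j\ge2}6^{j-1}S_j.\tag{5}$$

**An effective degree.** For an edge $e=(u,v)\in\Pi_1$, put $h_e=\log(p_u/p_e)$. Here $p_e>0$, since $e$ lies on a path that can be marked at its first edge. An arm leaves $u$ by at most one edge, so $h_e\ge0$ and $\sum_{e\text{ leaving }u}\exp(-h_e)\le1$. For $D>2$, define $k\ge1$ by

$$\log k=\frac1{D_1}\sum_{e\in\Pi_1}p_eh_e.$$

For $1\le j<D/2$, let $\nu_j(\pi)=p_\pi/D_j$. This is a probability measure on $\Pi_j$, and we denote its entropy by $H(\nu_j)$.

Write $\pi=(e_1,\dots,e_j)$. There are at most $P$ edges, so the numbers $P^{-1}\exp(-h_{e_2}-\dots-h_{e_j})$ sum to at most one over $\Pi_j$. Moreover, $\sum_{\pi:\,e_i=e}p_\pi\le p_e$ for each $i$, since an arm contains at most one $\pi$ with $e_i=e$. Gibbs' inequality gives

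$$H(\nu_j)\le\log P+\sum_{i=2}^j\mathbb E_{\nu_j}h_{e_i}\le\log P+(j-1)\frac{D_1}{D_j}\log k.$$

By Jensen's inequality,

$$S_j=D_j^2\,\mathbb E_{\nu_j}[\nu_j(\pi)]\ge D_j^2\exp(-H(\nu_j))\ge\frac{D_j^2}P\,k^{-(j-1)D_1/D_j},\tag{6}$$

and likewise

$$S_0\ge\sum_{e=(u,v)\in\Pi_1}p_ep_u=D_1^2\,\mathbb E_{\nu_1}\big[\nu_1(e)\exp(h_e)\big]\ge\frac{D_1^2}P\,k.\tag{7}$$

**Passing to the limit.** Choose a subsequence that attains the lower limit and along which $k\to k_\infty\in[1,\infty]$. For each fixed $j$, $D_j/D\to1$. Eqs. 5–7 and Fatou's lemma give

$$\liminf\frac{(\eta-1)P}{D^2}\ge3k_\infty+17+\frac{50}3\sum_{j\ge2}\Big(\frac6{k_\infty}\Big)^{j-1}.$$

The right-hand side is infinite unless $6<k_\infty<\infty$. In that range it equals

$$g(k_\infty)=35+3(k_\infty-6)+\frac{100}{k_\infty-6}\ge35+20\sqrt3.\qquad∎$$

### Proof of Theorem 5

Use the independent bits of Lem. 1, and let $A$ be the event $\sum_vz_v\le N/2+d/4$. Hoeffding's inequality gives $\Pr(A^c)\le e^{-d^2/(8N)}$. By Eq. 4,

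$$\mathbb E[\mathcal G\mathbf 1_A]/Z=\mathbb E_\mu\Pr(A\mid z_v=1\text{ for all }v\in\gamma).$$

If $|\gamma|\ge d$, the conditional mean of $\sum_vz_v$ is at least $N/2+d/2$. The conditional probability of $A$ is then at most $e^{-d^2/(8N)}$, again by Hoeffding's inequality. The bound follows from $\min\{\mathcal G/Z,1\}\le\mathbf 1_A\mathcal G/Z+\mathbf 1_{A^c}$.

For the last assertion, take $d=t\sqrt N$, pass to the limit along the sequence, and let $t\to\infty$. ∎

### Proof of Proposition 1

We use the following consequence of [13]. Consider a fixed network built from independent Gaussian matrices, fixed linear combinations and ReLUs, with independent centered readout weights that are used nowhere else. As the width grows, its NTK converges almost surely. The limit is computed by the Gaussian forward and backward recursions, with the backward weights treated as independent of the forward weights. Thms. 1–5 do not depend on this result.

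Let $\cos\theta_v$ be the limiting correlation of $y_v(x)$ and $y_v(x')$. Let $r_u$ be the limiting uncentered correlation of $q_u(x)$ and $q_u(x')$, with $r_{\rm in}=\cos\theta$. In the backward recursion, a neuron $v$ contributes the factor $1-\theta_v/\pi$. Unrolling the recursions, with $u$ the tail of the marked edge, gives

$$\mathcal K(\theta)=Z\cdot\mathbb E_\mu\Big[r_u\prod_{\text{neurons }v\text{ after the mark}}(1-\theta_v/\pi)\Big].$$

Each $\cos\theta_v$ is a convex combination of earlier values $r_u$. At a linear unit, $r_v=\cos\theta_v$. At a neuron,

$$r_v=\cos\theta_v+(\sin\theta_v-\theta_v\cos\theta_v)/\pi=\cos\theta_v+O(\theta_v^3).$$

By induction, all these correlations equal $\cos\theta+O(\theta^3)$. Hence $\theta_v=\theta+O(\theta^2)$, and the expansion follows.

Given $\gamma$, the mark is uniform on its trainable edges. In pure architectures and the ResNets of [3], the pattern of trainable edges and neurons along each path is symmetric under reversal, so $\kappa=D/2$.

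In the DenseNets of [3], a path with $j$ neurons has $j+2$ edges. The numbers of neurons after these edges are $j,j-1,\dots,1,0,0$. Their mean is $\frac j2-\frac j{2(j+2)}$, which gives $2\kappa\le D\le2\kappa+1$. ∎
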